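# RE-BASIN OF PRUNED NETWORKS FROM A MODULE ENTROPY PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight matching permutes the neurons of one network to bring it close to another. Pruning is believed to make this easier because it lowers the entropy of each neuron. In a deep network, however, neighbouring layers cannot be permuted independently, and existing bounds do not say which pruning masks allow a good match. We answer this question for networks with independent random weights, at any depth and for arbitrary masks. Matching is asymptotically perfect if and only if almost all weights can be placed in families of $N$ interchangeable modules with $o(\log N)$ weights each. When the inputs, outputs and layers are few compared with the weights, matching beats chance if and only if a constant fraction of the weights can be placed in modules with at most $\log N$ weights each. The entropy of a whole module determines the attainable precision up to a constant factor. As consequences, masks with identical neuron entropies can give perfect and near-chance matching, and random pruning gives perfect matching exactly up to the percolation threshold.

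## 1 INTRODUCTION

Re-basin methods use the permutation symmetry of hidden neurons to align two networks before interpolating between them (Entezari et al., 2021). The standard method is weight matching, which minimizes the Euclidean distance between the parameters (Ainsworth et al., 2022).

Anonymous (n.d.) relate weight matching to the entropy of the neuron distribution. They treat each layer as a random Euclidean matching problem and argue that pruning helps by lowering this entropy. But a mask also fixes which neurons are wired together. Once a neuron has been assigned a partner, its neighbours must be assigned among the partner's neighbours, and these constraints spread through the network. Pruning therefore reduces both the information to be matched and the freedom available to match it. This raises three questions:

1. For which masks can two independently initialized networks be matched with vanishing error?
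2. For which masks does the best permutation do better than chance?
3. Which entropy determines the precision of the match?

**Our answer (informal):** *Weight matching succeeds only when the pigeonhole principle does. The masks must contain small subnetworks repeated so often that, after the weights are rounded, their copies in the two networks can be paired off.*

Our contributions are as follows:

1. We give necessary and sufficient conditions for perfect and for above-chance matching. They allow two different masks and assume nothing about degrees, expansion or how the masks were produced.
2. We show that module entropy determines the precision of the best permutation, up to a factor independent of the masks, widths and depth.
3. We apply the conditions to regular, bounded-degree and random masks.

Sufficiency extends a rounding argument of Entezari et al. (2021). The main new content is necessity, which rests on a count of the symmetries of an arbitrary mask.

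## 2 BACKGROUND

### 2.1 Definitions

Let $V=V_0\cup\dots\cup V_L$ be the neurons, arranged in layers. Those in $V_0\cup V_L$ are *pinned* and the others are *hidden*. Let $\mathcal P$ be the group of permutations that fix every pinned neuron and preserve every layer. A *mask* is a set of edges between consecutive layers. For a set $M$ of neurons, $E(M)$ denotes the edges of the mask that meet $M$. Their endpoints outside $M$ are the *outer neighbours* of $M$. Logarithms are natural.

**Definition 2.1 (Modules).** In a given mask, two disjoint, non-adjacent, nonempty sets $M,M'$ of hidden neurons are *twins* if some layer-preserving bijection $M\to M'$, extended by the identity on outer neighbours, carries $E(M)$ onto $E(M')$. A *family* consists of $N\ge1$ pairwise twin sets, called *modules*, each with $s=|E(M)|$ weights. A *system* is a collection of families whose modules are all pairwise disjoint and non-adjacent. It *covers* the $\sum Ns$ edges that meet its modules.

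For example, the $n$ hidden neurons of a dense two-layer network form a family with $N=n$ and $s=|V_0|+|V_2|$. In general a module may span several layers, and its outer neighbours may be hidden. Swapping two twins is an automorphism of the mask.

**Definition 2.2 (Module entropy).** Let $T_K(M)$ be the number of assignments $E(M)\to\{1,\dots,K\}$, counted up to the automorphisms of the mask in $\mathcal P$ that fix every neuron outside $M$. The *module entropy* at $K$ levels is $S_K(M)=\log T_K(M)\le s\log K$.

For a single neuron, this is the Shannon entropy of its incoming and outgoing weights when they are independent and rounded to $K$ equiprobable bins.

### 2.2 Preliminary of weight matching

Fix masks $G_1,G_2$ and put $m=\max(|G_1|,|G_2|)\ge1$. The weights $\theta_i(e)$, $e\in G_i$, are i.i.d. with a fixed law $\nu$, and $\theta_i(e)=0$ off the mask. We assume that $\nu$ is sub-Gaussian, with mean zero, variance one and a continuous distribution function $\Phi$. The *matching correlation* is

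$$\rho=\frac1m\,\mathbb E\max_{\pi\in\mathcal P}\sum_e\theta_1(e)\theta_2(\pi e)\in[0,1].$$

It determines the optimal value of weight matching:

$$\mathbb E\min_{\pi\in\mathcal P}\|\pi(\theta_1)-\theta_2\|_2^2=|G_1|+|G_2|-2m\rho. \tag{1}$$

Thus $\rho=1$ means a perfect match, and $\rho=0$ is what a permutation chosen blindly achieves.

To measure precision, say that $\pi$ *$\delta$-matches* $e\in G_1$ if $\pi e\in G_2$ and $|\Phi(\theta_1(e))-\Phi(\theta_2(\pi e))|\le\delta$. The unmatched fraction is

$$\eta(\delta)=1-\frac1m\,\mathbb E\max_{\pi\in\mathcal P}\#\{e:\pi\ \delta\text{-matches }e\}.$$

A *common submask* is a set $H\subseteq G_1$ with $\pi H\subseteq G_2$ for some $\pi\in\mathcal P$.

**Definition 2.3 (Modular fraction).** For $u>0$, let $m\beta(u)$ be the largest number of edges covered by a system, in any common submask, all of whose families satisfy $\log N\ge us$.

The modular fraction depends only on the two masks.

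## 3 THEORETICAL RESULTS

Limits are taken along arbitrary sequences of architectures and masks. The depth may grow.

**Theorem 3.1 (Perfect matching).** *We have $\rho\to1$ if and only if $\beta(u)\to1$ for every fixed $u>0$.*

The same quantity decides whether re-basin achieves anything at all.

**Theorem 3.2 (Matching above chance).** *Let $\chi=|V_0|+|V_L|+L$. There are constants $c,C>0$, depending only on $\nu$, such that*

$$c\,\beta(1)\le\rho\le C\big(\beta(1)+\chi/m\big)^{1/4}.$$

*In particular, if $\chi=o(m)$, then $\rho\to0$ if and only if $\beta(1)\to0$.*

For the third question, call a family *$(K,\varepsilon)$-saturated* if

$$S_K(M)\le\log(\varepsilon N).$$

Let $m\gamma(K,\varepsilon)$ be the largest number of edges covered by a system of saturated families in a common submask.

**Theorem 3.3 (Module entropy determines precision).** *There are absolute constants $c,C>0$ such that, for all masks, all integers $K\ge1$ and all $0<\varepsilon\le1/4$:*

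1. $\eta(1/K)\le1-\gamma(K,\varepsilon)+\sqrt\varepsilon$.
2. *If $\eta(c\varepsilon^2/K)\le\varepsilon$, then $\gamma(K,\varepsilon)\ge1-C\varepsilon\log(1/\varepsilon)$.*

The precisions in the two parts differ only by the factor $c\varepsilon^2$. For a dense two-layer network, Part 1 gives the familiar scale $n^{-1/s}$ of random Euclidean matching. Part 2 says that in every architecture, the best precision is of the order obtained by pairing modules.

The difficulty in all three converses is that a good permutation need not preserve the mask, and a mask can have many symmetries other than swaps of twins. Lemma A.1 shows that, beyond the permutations of twins, any submask $H$ has only a factor $e^{2|H|}$ of further symmetries. This is a bounded number of nats per weight, which buys only a constant factor in precision. The proofs are in Appendices B.2–B.4.

## 4 ANALYSIS OF PRUNING SCHEMES

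In this section $L\ge3$, $|V_0|$ and $|V_L|$ are fixed, and every hidden layer has width $n\to\infty$. The first and last weight matrices are unpruned. Constants may depend on the fixed quantities. The proofs are in Appendix B.5.

### 4.1 Equal neuron entropy, opposite outcomes

**Corollary 4.1.** *Let $G_1=G_2$ be $k$-regular between consecutive hidden layers, with $k$ fixed.*

1. *If the hidden part consists of $n/k$ disjoint dense networks of width $k$, then $\rho\to1$.*
2. *If each hidden mask matrix has second singular value at most $3\sqrt k$, then $\limsup\rho\le Ck^{-1/8}$.*

In the two cases each neuron has the same number of weights with the same law, and their discretized entropy stays bounded as $n\to\infty$. Neuron entropy therefore cannot decide whether a deep network can be matched.

### 4.2 Masks of bounded degree

**Corollary 4.2.** *Suppose the hidden neurons have bounded degree in $G_1$, and $\rho\to1$. After $o(m)$ edges are deleted from $G_1$, every connected component of its hidden part has $o(\log n)$ weights.*

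Such a network is thus close to a sum of very small networks that share only their inputs and outputs.

### 4.3 Random pruning

**Corollary 4.3.** *Keep each edge between hidden layers independently with probability $k/n$. Let the two masks be either equal or independent. The following hold in probability over the masks.*

1. *If $k$ is fixed and $2k\cos(\pi/L)\le1$, then $\rho\to1$.*
2. *If $k$ is fixed and $2k\cos(\pi/L)>1$, then $\rho$ stays bounded away from both $0$ and $1$.*
3. *If $k\to\infty$, however slowly, then $\rho\to0$.*

## 5 APPLICATION TO MODEL FUSION

The upper bounds on $\rho$ apply to every alignment method that returns a permutation, whatever data or computation it uses. If $|G_1|=|G_2|=m$, the fused parameter $\frac12(\pi(\theta_1)+\theta_2)$ has expected squared norm at most $\frac12(1+\rho)m$. In the setting of Corollary 4.3(3), every such method therefore loses half of the squared norm.

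In the other direction, the proofs give a simple procedure. Choose a system from the masks alone, round the covered weights, and pair the modules that have become identical (Lemma B.1). By Theorems 3.1 and 3.2, this procedure is asymptotically perfect whenever the optimal permutation is. When $\chi=o(m)$, it also beats chance whenever the optimal permutation does.

## 6 RELATED WORK

**Theory of re-basin.** Entezari et al. (2021) round and pair the neurons of a random two-layer network. Ferbach et al. (2024) use optimal transport to prove linear mode connectivity for wide networks. They also prove a matching lower bound of order $n^{-2/d}$ for a single dense matrix whose rows are permuted. Anonymous (n.d.) derive layerwise entropy bounds from the random matching estimates of Goldman & Trevisan (2022). These matching bounds concern one permutation at a time. Ours concern the joint optimum over all layers, for arbitrary masks.

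**Sparsity and symmetry.** Sharma et al. (2024) and Adnan et al. (2025) study experimentally how permutations transport pruning masks between trained networks. Bürgin et al. (2026) study connectivity in architectures that break permutation symmetry.

**Approximate graph isomorphism.** Bounded-degree graphs with the same local statistics are nearly isomorphic if they are hyperfinite, that is, if deleting few edges leaves bounded components (Newman & Sohler, 2013; Elek, 2012). This is the closest antecedent of the sufficient condition in Theorem 3.1. For random weights, we obtain the exact condition and remove the degree bound. Ding et al. (2022) and the preprint arXiv:2612.40189 study the maximum overlap of independent unweighted random graphs. Ganassali et al. (2021) permute small tree components, as we do in Corollary 4.3(1).

**Counting automorphisms.** Bounding the number of automorphisms by revealing them along a spanning tree is classical (see Krasikov et al., 2002). It charges a factorial of the degree at each vertex, which is too much here. Lemma A.1 reveals vertices in order of degree and, apart from twins, charges only twice the degree. Lemma A.2 uses a shifting argument in the style of Baker (1994).

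## 7 DISCUSSION AND FUTURE WORK

Entropy does govern weight matching in pruned random networks, provided it is measured on whole modules and compared with the logarithm of their multiplicity. The results concern the weight matching objective with independent weights. They do not give lower bounds on the loss barrier, since distant parameters can still be linearly connected, and they do not cover the dependence created by training. We also leave open the best exponent in Theorem 3.2, the criterion for weights in a finite alphabet, and the complexity of finding a near-optimal system.

## REFERENCES

M. Adnan et al. Sparse training from random initialization: Aligning lottery ticket masks using weight symmetry. arXiv:2505.05143, 2025.

S. Ainsworth, J. Hayase, and S. Srinivasa. Git re-basin: Merging models modulo permutation symmetries. arXiv:2209.04836, 2022.

Anonymous. Unveiling linear mode connectivity of re-basin from neuron distribution perspective. Manuscript, n.d.

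B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31, 2007.

V. Bürgin, D. Herbst, Y.-W. E. Lin, and S. Jegelka. Beyond structural symmetries: Linear mode connectivity via neuron identifiability. arXiv:2606.04754, 2026.

J. Ding, H. Du, and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823, 2022.

G. Elek. Finite graphs and amenability. *J. Funct. Anal.*, 263, 2012.

R. Entezari, H. Sedghi, O. Saukh, and B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296, 2021.

D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

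L. Ganassali, L. Massoulié, and M. Lelarge. Impossibility of partial recovery in the graph alignment problem. arXiv:2102.02685, 2021.

M. Goldman and D. Trevisan. Optimal transport methods for combinatorial optimization over two random point sets. arXiv:2209.14615, 2022.

I. Krasikov, A. Lev, and B. Thatte. Upper bounds on the automorphism group of a graph. *Discrete Math.*, 256, 2002.

*Maximum edge overlap of independent sparse random graphs via common spanning forests.* arXiv:2612.40189.

I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 42, 2013.

E. Sharma, D. Kwok, T. Denton, D. M. Roy, D. Rolnick, and G. K. Dziugaite. Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498, 2024.

## APPENDIX

## A COUNTING THE SYMMETRIES OF A MASK

### A.1 The degree hierarchy

Fix a mask $H$ with degrees $d(v)$, and ignore hidden neurons of degree zero. A *block* is a connected component of the subgraph induced on $\{v\text{ hidden}:1\le d(v)\le k\}$, for some $k$. Two blocks are either nested, or disjoint and non-adjacent. In particular, the blocks meeting a given edge form a chain.

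The *top* of a block is the set of its neurons of largest degree. Removing the top leaves components that are again blocks, called its *children*. Add a formal root $V$, whose top is the set of pinned neurons and whose children are the maximal blocks. Each neuron lies in exactly one top. An outer neighbour of a block is either pinned or has larger degree than every neuron of the block. Hence:

> (∗) Every outer neighbour of a block lies in the top of a proper ancestor.

Partition the children of each node into classes of twins, called *canonical families*. Write $N_f,s_f$ for the parameters of such a family $f$, and also $N(M),s(M)$ when $M\in f$. An *isomorphism* $H\to H'$ is a $g\in\mathcal P$ with $gH=H'$. It preserves all the structure just defined.

Let $\mathcal D$ be a system of canonical families. A block is *live* if it is not contained in a module of $\mathcal D$. A canonical family is live if its blocks are. Let $X$ be the union of the tops of the live blocks, so that $X$ is the set of hidden neurons outside the modules of $\mathcal D$. Choose one module from each family of $\mathcal D$, and let $Y$ be their union.

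**Lemma A.1.** *For every mask $H'$, the number of distinct restrictions to $X$ of isomorphisms $H\to H'$ is at most*

$$\prod_{f\text{ live}}N_f!\ \prod_{v\in X\cup Y}2d(v).$$

**Proof.** First, $M\cap(X\cup Y)$ is connected for every live block $M$. Indeed, a path in $M$ that crosses a module of $\mathcal D$ enters and leaves it through outer neighbours, which lie in $X$ by (∗). The path can be rerouted through the chosen module of that family, which is connected, lies in $M$ and has the same outer neighbours.

We reveal an isomorphism $g$ by treating the live families from the root downward. Let $U\subseteq X\cup Y$, initially empty, be the set of hidden neurons whose images have been revealed. When a family $f$ is reached, we already know the image of its parent, and we know $g$ on the tops of all its proper ancestors.

Suppose that $g$ and $g'$ agree with everything revealed so far, and let $M\in f$. By (∗), $g'g^{-1}$ fixes the outer neighbours of $gM$. So $gM$ and $g'M$ have the same parent and are equal or twins. The image of the family $f$ is therefore determined. Reveal the images of its blocks, for which there are at most $N_f!$ choices.

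Now treat each $M\in f$. If $U\cap M=\emptyset$, reveal the image of one neuron of its top and add that neuron to $U$. There are at most $|\mathrm{top}(M)|\le2^{|\mathrm{top}(M)|}$ choices.

While some $v\in\mathrm{top}(M)$ lies outside $U$, take a shortest path $w_0,\dots,w_j=v$ from $U\cap M$ to $v$ inside $M\cap(X\cup Y)$. Reveal the images of $w_1,\dots,w_j$ in order, and add these neurons to $U$. Each $g(w_i)$ is a neighbour of $g(w_{i-1})$. Also $d(w_0)\le d(v)$, because $v$ is in the top of $M$. The number of choices is thus at most

$$d(w_0)\cdots d(w_{j-1})\le d(w_1)\cdots d(w_j).$$

The paths can be chosen depending only on $H$ and $Y$. Each neuron enters $U$ at most once, and at the end $X\subseteq U$. Multiplying the numbers of choices proves the lemma. ∎

### A.2 From nested families to a single system

For a block $M$, define

$$A(M)=\sum_{\text{blocks }M'\supseteq M}\frac{\log N(M')}{s(M')},$$

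and put $A(V)=0$. The *level* of a neuron is the value of $A$ at the node whose top contains it. An edge is *$t$-deep* if it has an endpoint of level greater than $t$.

**Lemma A.2.** *Let $t=Ju$, where $u>0$ and $J\ge2$ is an integer.*

1. *Isomorphisms $H\to H'$ have at most $e^{(t+2)|H|}$ restrictions to the neurons of level at most $t$.*
2. *Some submask of $H$ has a system, with $\log N\ge us$ in every family, that covers at least a fraction $1-1/J$ of the $t$-deep edges.*

**Proof.** (1) Let $\mathcal D$ consist of the maximal blocks with $A>t$, grouped into canonical families. The live blocks are those with $A\le t$. Since the blocks meeting an edge form a chain,

$$\sum_{f\text{ live}}\log N_f!\le\sum_{M\text{ live}}\log N(M)=\sum_{e\in H}\ \sum_{\substack{M\text{ live}\\ e\in E(M)}}\frac{\log N(M)}{s(M)}\le t|H|.$$

Also $\sum_v\log(2d(v))\le\sum_vd(v)\le2|H|$. Apply Lemma A.1.

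(2) Each $t$-deep edge has at most one endpoint of level at most $t$. So for some $\tau\in\{0,u,\dots,(J-1)u\}$, at most a fraction $1/J$ of these edges have an endpoint with level in $(\tau,\tau+u]$. Obtain $H^*$ by deleting from $H$ all edges with an endpoint whose level is in this interval. Blocks and levels continue to refer to $H$.

Let $\mathcal M$ be the set of maximal blocks with $A>\tau+u$. They are disjoint and non-adjacent, and they meet every $t$-deep edge. Their classes of twins in $H^*$ form a system. It remains to bound the size of each class from below.

Fix $M\in\mathcal M$, and let $M_1\supset\dots\supset M_r=M$ be the blocks containing $M$ that have $A>\tau$. Then $\sum_i\log N(M_i)/s(M_i)>u$ and $s(M_i)\ge s(M)$. Hence

$$\prod_iN(M_i)\ge e^{us(M)}.$$

Let $\sigma_i$ be either the identity or a swap of $M_i$ with another member of its canonical family, with one swap fixed for each member. Put $g=\sigma_1\cdots\sigma_r$. Different choices give different blocks $gM$, because $\sigma_{i+1}\cdots\sigma_r$ preserves $M_i$ and so $gM$ determines $\sigma_1,\sigma_2,\dots$ in turn.

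Each $g$ is an automorphism of $H$, so it preserves levels, $H^*$ and $\mathcal M$. It fixes every neuron of level at most $\tau$. By (∗), the outer neighbours of $M$ have level at most $\tau+u$, so those that remain in $H^*$ have level at most $\tau$. Thus all $\prod_iN(M_i)$ blocks $gM$ lie in the class of $M$ in $H^*$. Finally, $M$ meets at most $s(M)$ edges of $H^*$. ∎

## B MISSING PROOFS

We use the standard bound $\sum_{j\le qm}\binom mj\le(e/q)^{qm}$ for $0<q\le1$.

### B.1 Rounding and pairing

Divide the real line into $K$ intervals of $\nu$-measure $1/K$, called bins.

**Lemma B.1.** *Given a system in a common submask $H$, there is a random $\pi\in\mathcal P$ with the following properties. It sends covered edges into $G_2$. It depends only on the bins of the weights, and in the first network only on those of covered edges. In each family, the expected fraction of edges sent to a weight in a different bin is at most $\sqrt{(T_K(M)-1)/(2N)}$.*

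**Proof.** After relabelling the second network, assume $H\subseteq G_1\cap G_2$. Identify the modules of a family with one of them. Each of the $2N$ rounded modules in the two networks then has one of $T=T_K(M)$ types. These types are i.i.d., say with probabilities $p_1,\dots,p_T$.

Pair as many modules of equal type as possible, and pair the rest arbitrarily. If $n_j,n_j'$ are the type counts, the expected number of unequal pairs is

$$\frac12\sum_j\mathbb E|n_j-n'_j|\le\frac12\sum_j\sqrt{2Np_j(1-p_j)}\le\sqrt{N(T-1)/2},$$

by Cauchy–Schwarz. For a pair of equal type, compose the twin bijection with an internal automorphism that makes the bins agree. For the other pairs, use the twin bijection. The modules are disjoint and non-adjacent, so these maps, together with the identity elsewhere, define the required $\pi$. ∎

### B.2 Proof of Theorem 3.1

**Sufficiency.** Fix $K$. If $u\ge\log K$, a family with $s\ge1$ and $\log N\ge us$ has $T_K/N\le Ke^{-u}$. Let $u\to\infty$ slowly enough that $\beta(u)\to1$. Lemma B.1 then matches the bins of $m-o(m)$ edges in expectation. In particular, both masks have $m-o(m)$ edges.

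Let $q_K(x)$ be the mean of $\nu$ on the bin of $x$. This function is bounded, so after applying it to every unpruned weight, the two aligned networks are at expected squared distance $o(m)$. The triangle inequality gives

$$\limsup\frac1m\,\mathbb E\min_\pi\|\pi(\theta_1)-\theta_2\|_2^2\le4\int(x-q_K(x))^2\,d\nu(x).$$

The right side tends to zero as $K\to\infty$. By (1), $\rho\to1$.

**Necessity.** Suppose $\rho\to1$. By (1), $|G_1|=m-o(m)$ and the optimal expected squared distance is $o(m)$. For fixed $a>0$, the optimal $\pi$ therefore leaves $o(m)$ edges, in expectation, with $|\theta_1(e)-\theta_2(\pi e)|>a$. Any other edge with $|\theta_1(e)|>a$ is sent into $G_2$. Since $\Phi$ is uniformly continuous and $\nu([-a,a])\to0$ as $a\to0$, it follows that $\eta(\delta)\to0$ for each fixed $\delta>0$.

Fix $u$ and $J$, and put $t=Ju$ and $2\delta=e^{-J(t+5)}$. By Markov's inequality, with probability at least $1/2$ some $\pi$ $\delta$-matches every edge of a set $H$ with $|H|\ge(1-2\eta(\delta))m$.

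We bound the probability that this happens for an $H$ having at least $m/J$ edges that are not $t$-deep. There are at most $4^m$ pairs $(H,\pi H)$. For each pair, Lemma A.2(1) leaves at most $e^{(t+2)m}$ possibilities for the action of $\pi$ on those edges. Each possibility $\delta$-matches all of them with probability at most $(2\delta)^{m/J}$. The total is at most

$$4^me^{(t+2)m}e^{-(t+5)m}<1/2.$$

Hence some common submask has at least $(1-2\eta(\delta)-1/J)m$ edges that are $t$-deep. Lemma A.2(2) gives

$$\beta(u)\ge1-2\eta(\delta)-2/J.$$

Take the limit along the sequence, and then let $J\to\infty$. ∎

### B.3 Proof of Theorem 3.2

Write $\beta=\beta(1)$.

**Lower bound.** Apply Lemma B.1 with $K=2$ to an optimal system. For every integer $s\ge1$ we have $(2^s-1)/e^s<0.41$. So in expectation, a fraction less than $0.46$ of the covered edges is sent to the wrong bin. Given its bin, a weight has mean $\pm\kappa$, where $\kappa>0$ depends only on $\nu$. The covered edges therefore contribute at least $0.08\kappa^2\beta m$ to the expected inner product. An uncovered weight of $\theta_1$ is independent of $(\pi,\theta_2)$ and contributes zero.

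**Upper bound.** Put $x=\beta+\chi/m$. We may assume that $x$ is smaller than a suitable absolute constant.

*Step 1: a common submask has at most $21xm$ non-isolated neurons.* Take a maximal set of vertex-disjoint edges, and let $\mu$ be its size. Group those with two hidden endpoints by their pair of layers. In the submask formed by these edges, each group of at least three is a family with $s=1$ and $\log N\ge1$. Thus $\mu\le\beta m+2\chi$.

Every other non-isolated hidden neuron is adjacent to one of the $2\mu$ endpoints. Keep one such edge for each of these neurons, and group the neurons by that endpoint and by their own layer. There are at most $4\mu$ groups, and those of size at least three again form a system with $s=1$. So there are at most $\beta m+8\mu$ such neurons. The total is at most $\chi+10\mu+\beta m\le21xm$.

*Step 2: a short description of most of a permutation.* For $\pi\in\mathcal P$, let $H_\pi=\{e\in G_1:\pi e\in G_2\}$. Put $p=x^{2/3}$. Let each neuron $v$ select $\lceil p\,d_{H_\pi}(v)\rceil$ of its edges by a fixed rule, and let $\widetilde H$ be the set of selected edges. Then

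$$d_{\widetilde H}(v)\ge p\,d_{H_\pi}(v),\qquad|\widetilde H|\le2pm+21xm\le qm,\qquad\text{where }q=23p.$$

Compute levels in $\widetilde H$, and let $Z$ be the set of neurons of level at most $2$, including the pinned ones. Count the pairs $(\widetilde H,\pi\widetilde H)$ and apply Lemma A.2(1). This shows that $(Z,\pi|_Z)$ takes at most $(e/q)^{2qm}e^{4qm}\le e^\Lambda$ values, where $\Lambda=6qm\log(e/q)$.

By Lemma A.2(2) with $J=2$ and $u=1$, at most $2\beta m$ edges of $\widetilde H$ are $2$-deep. So the $\widetilde H$-degrees of the neurons outside $Z$ sum to at most $4\beta m$. Consequently at most $4\beta m/p\le bm$ edges of $H_\pi$ have an endpoint outside $Z$, where $b=4x^{1/3}$.

*Step 3: the two contributions.* The contribution of the edges inside $Z$ depends only on $(Z,\pi|_Z)$. For each value of this pair it is a sum of at most $m$ independent centred sub-exponential variables. Its log moment generating function is therefore at most $Cm\lambda^2$ for $0<\lambda\le c$. Taking $\lambda=c\sqrt{q\log(e/q)}$ bounds the expected maximum by

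$$\Lambda/\lambda+Cm\lambda\le C'm\sqrt{q\log(e/q)}.$$

On the remaining edges, use $2yz\le y^2+z^2$ and $y^2\le a+(y^2-a)_+$. Their largest possible contribution has expectation at most

$$abm+m\int(y^2-a)_+\,d\nu(y).$$

With $a=C\log(e/b)$, this is at most $C'mb\log(e/b)$. Altogether, $\rho\le Cx^{1/3}\log(e/x)\le C'x^{1/4}$. ∎

### B.4 Proof of Theorem 3.3

Part 1 follows from Lemma B.1, since two weights in the same bin are $(1/K)$-matched.

For Part 2, put $\lambda=\varepsilon\log(1/\varepsilon)$. Given a common submask $H$, let $\mathcal D$ consist of the saturated canonical families that lie inside no module of another saturated canonical family. Define live blocks, $X$ and $Y$ as in Appendix A.1. Live families are unsaturated. Let $F$ be the set of edges of $H$ not covered by $\mathcal D$. Their endpoints are pinned or in $X$. A saturated family has $N_f\ge1/\varepsilon$, so

$$|\mathcal D|\le\sum_{f\in\mathcal D}s_f\le\varepsilon m. \tag{2}$$

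We estimate the two products in Lemma A.1 in terms of $|F|$.

*Step 1: the factorials.* The *own edges* of a node $M$ are the edges of $E(M)$ that meet none of its children. Let $o(M)$ be their number. The own edges of the root and of the live blocks partition $F$. Write $T_f$ for the common value of $T_K$ on a family $f$. Automorphisms inside the children and permutations of twin children give

$$T_K(M)\le K^{o(M)}\prod_{f\text{ child family of }M}\binom{N_f+T_f-1}{N_f}.$$

This also holds at the root. From $\binom ab\le(ea/b)^b$ we obtain

$$\binom{N+T-1}{N}\le\begin{cases}(2e/\varepsilon)^{\varepsilon N},&T\le\varepsilon N,\\[2pt] \big(2eT/(\varepsilon N)\big)^N,&T>\varepsilon N.\end{cases}$$

When $N=1$ we use the exact value $T$ instead. Take logarithms and expand from the root through all live blocks. Since $\log T_K(V)\ge0$ and $\sum_{f\in\mathcal D}N_f\le m$, we get

$$\sum_{f\text{ live}}N_f\log N_f\le|F|\log K+\Big(\varepsilon m+\sum_{f\text{ live},\,N_f\ge2}N_f\Big)\log\frac{2e}\varepsilon.$$

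In any rooted tree, the number of nodes with a sibling is at most twice the number of leaves. Apply this to the tree formed by the root and the live blocks. A block that is a leaf of this tree has an own edge in $F$ or a child family in $\mathcal D$. By (2), the sum on the right is at most $2(|F|+\varepsilon m)$. Therefore

$$\prod_{f\text{ live}}N_f!\le(4e^2K/\varepsilon^2)^{|F|}e^{C\lambda m}. \tag{3}$$

*Step 2: the degrees.* Let $B$ be the set of endpoints of the edges meeting $Y$. Then $Y\subseteq B$, and $|B|\le2\varepsilon m$ by (2). Twins have the same outer neighbours, so every edge at a neuron of $X\setminus B$ lies in $F$. Use $\log(2d)\le d$ on $X\setminus B$, and $\log(2d)\le\varepsilon d+\log(2/\varepsilon)$ on $B$. This gives

$$\sum_{v\in X\cup Y}\log(2d(v))\le2|F|+C\lambda m. \tag{4}$$

By Lemma A.1, (3) and (4), the isomorphisms from $H$ to a given mask act on $F$ in at most $(4e^4K/\varepsilon^2)^{|F|}e^{C\lambda m}$ ways.

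*Step 3: the union bound.* Put $\delta=\varepsilon^2/(8e^6K)$ and suppose $\eta(\delta)\le\varepsilon$. With probability at least $1/2$, some $\pi$ $\delta$-matches every edge of a set $H$ with $|H|\ge(1-2\varepsilon)m$. Counting complements, there are at most $(e/(2\varepsilon))^{4\varepsilon m}\le e^{C\lambda m}$ pairs $(H,\pi H)$ of this size. A given pair is realized with probability at most

$$(4e^4K/\varepsilon^2)^{|F|}e^{C\lambda m}(2\delta)^{|F|}=e^{-2|F|+C\lambda m}.$$

So, for an absolute constant $C_0$, the probability that some pair with $|F|\ge j$ is realized is at most $e^{-2j+C_0\lambda m}$. For $j=\lfloor C_0\lambda m\rfloor+1$, this is at most $1/e<1/2$. Some common submask therefore has $|H|\ge(1-2\varepsilon)m$ and $|F|\le C_0\lambda m$. Its system $\mathcal D$ covers at least $(1-2\varepsilon-C_0\lambda)m$ edges. ∎

### B.5 Proofs for Section 4

Call an edge *hidden* if both its endpoints are hidden. There are $O(n)$ other edges. Every family has $N\le n$, and we discard families with $s=0$.

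**Lemma B.2.** *Suppose that every set of $j\le3\log^2n$ hidden neurons spans at most $aj$ edges of $G_1$. Then $m\beta(1)\le C(a+1)n$.*

**Proof.** Consider a family with $\log N\ge s$, so that $N\ge s$ and $s\le\log n$. Suppose each module has $r$ non-isolated neurons and meets $s'$ hidden edges. Then $1\le r\le2s$. The non-isolated neurons of $s$ modules, together with their hidden outer neighbours, number at most $s(r+1)\le3\log^2n$. They span at least $ss'$ edges. Hence $s'\le2ar$. Sum over all modules. ∎

**Proof of Corollary 4.1.** In Part 1, the $n/k$ small networks form one family with bounded $s$ that covers every edge. Apply Theorem 3.1.

In Part 2, split each hidden mask matrix into its constant part and a remainder of operator norm at most $3\sqrt k$. This shows that $j$ hidden neurons span at most $(kj/n+3\sqrt k)j$ edges. Since $m\ge kn$, Lemma B.2 gives $\limsup\beta(1)\le C/\sqrt k$. Apply Theorem 3.2. ∎

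**Proof of Corollary 4.2.** By Theorem 3.1, there are systems with $\log N\ge us$ and $u\to\infty$ that cover $m-o(m)$ edges. Delete the uncovered edges. An outer neighbour of a module has degree at least $N\ge e^u$, so eventually every outer neighbour is pinned. Each hidden component that meets an edge then lies in one module, which has $s\le(\log n)/u$ weights. ∎

**Proof of Corollary 4.3.** The hidden part is a random graph with $L-1$ vertex types. Its mean offspring matrix is $k$ times the adjacency matrix of a path, and has spectral radius $R=2k\cos(\pi/L)$. For fixed $k$ we use two standard facts (Bollobás et al., 2007).

- If $R\le1$, then for each finite tree labelled by layers, the number of components isomorphic to it, divided by $n$, converges in probability. These limits account for all vertices and edges.
- If $R>1$, then with high probability the largest component has at least $cn$ more edges than vertices, for some $c>0$.

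*Part 1.* Take finitely many tree types that account for all but an arbitrarily small fraction of the weights. Each type occurs $\Theta(n)$ times in both masks, with counts differing by $o(n)$. Together with their input and output edges, these components give families with bounded $s$ and $N=\Theta(n)$ in a common submask. Hence $\beta(u)\to1$ for every $u$, and Theorem 3.1 applies.

*Part 2.* The edges at one input neuron give a family with $s=1$ and $N=n$. Since $m=O(n)$ with high probability, Theorem 3.2 bounds $\rho$ away from zero.

The expected number of sets of $j$ hidden neurons that span more than $j$ edges is at most

$$\binom{Ln}j\binom{j^2}{j+1}(k/n)^{j+1}\le C^j/n.$$

So for a large fixed $u$, with high probability there is no such set with $j\le7(\log n)/u$. Consider a family with $\log N\ge us$, and a connected component $Q$ of one of its modules. Suppose $Q$ meets $s'$ hidden edges of the submask, of which $b$ leave $Q$. Connectedness gives $b\le s'-|Q|+1$. Three copies of $Q$ and their hidden outer neighbours contain at most $3|Q|+b\le7s$ neurons. Therefore

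$$3s'\le3|Q|+b\le2|Q|+s'+1,$$

and so $s'\le|Q|$. Such a system thus covers at most one hidden edge per neuron of the largest component, and leaves at least $cn$ edges uncovered. Hence $\beta(u)$ is bounded away from one. Theorem 3.1, applied along subsequences, shows that $\rho$ is too.

*Part 3.* With high probability $m\ge kn/2$. If $k>n^{1/3}$, then $m\beta(1)\le Ln\log n=o(m)$, because there are at most $Ln$ modules and each has $s\le\log n$. If $k\le n^{1/3}$, the probability that the hypothesis of Lemma B.2 fails with $a=2$ is at most

$$\sum_{1\le j\le3\log^2n}\binom{Ln}j\binom{j^2}{2j}(k/n)^{2j}\le\sum_{1\le j\le3\log^2n}(Cjk^2/n)^j=o(1).$$

Then $\beta(1)=O(1/k)$. In both cases Theorem 3.2 gives $\rho\to0$. ∎
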